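\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Reg}{\mathbf{Reg}_{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Path}{\mathcal{P}^{\ast}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ct}{C_{\theta}}
\newcommand{\hth}{\hat{\theta}}

\begin{document}

\title{Prediction without Path Length in Online Convex Optimization for Parametrizable Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth, strongly convex objectives that depend on a predictable parameter, Ravier and Tarokh bounded dynamic regret by the path length of the minimizers plus the cumulative prediction error. The first term can be linear in the horizon $T$ even when every prediction is exact. We show that one gradient per round suffices to replace it by a measure of recurrence: the sum of squared distances from each parameter to its $\lceil\sqrt{\kappa}\rceil$-th nearest predecessor, where $\kappa$ is the condition number. Prediction errors enter only through their squares. For parameters in a ball of $\mathbb{R}^m$ with $m\ge3$, the new term is $O(\kappa^{1/m}T^{1-2/m})$ however the parameters move, and we prove that the resulting regret is minimax optimal up to absolute constants. A randomized variant with the same gradient budget also retains a path length guarantee.
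\end{abstract}

\section{Introduction}\label{sec:Intro}

Online convex optimization (OCO) models decisions that must be made before their cost is known \cite{zinkevich}. In each of $T$ rounds a learner selects a point $x_t$ in a closed convex set $\X\subseteq\mathbb{R}^n$ and then pays $f_t(x_t)$. In a changing environment, a natural measure of performance is the dynamic regret
\begin{equation}
\Reg:=\sum_{t=1}^{T}\big(f_t(x_t)-f_t(x_t^\ast)\big),
\end{equation}
where $x_t^\ast$ minimizes $f_t$ over $\X$.

Ravier and Tarokh \cite{ravier} studied \emph{parametric} objectives $f_t(x)=f(x,\theta_t)$. Here $f$ is fixed, $\theta_t$ lies in a set $\Theta\subseteq\mathbb{R}^m$, and a prediction $\hth_t\in\Theta$ is available before $x_t$ is chosen. Their algorithm takes one projected gradient step on $f(\cdot,\hth_t)$ from $x_{t-1}$. Suppose that $f$ is $G$-Lipschitz, $L$-smooth and $\lambda$-strongly convex in $x$, and that its gradient is $\Ct$-Lipschitz in $\theta$. Their main theorem states that, for a step size $\eta\le1/L$,
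\begin{equation}\label{eq:RT}
\Reg\le\frac{G}{1-\rho}\Big(\|x_1-x_1^\ast\|+\rho\,\Path+\eta\Ct P^\theta\Big),
\qquad \rho=\sqrt{\frac{1-\eta\lambda}{1+\eta\lambda}},
\end{equation}
where $\Path=\sum_{t\ge2}\|x_t^\ast-x_{t-1}^\ast\|$ and $P^\theta=\sum_{t\ge2}\|\theta_t-\hth_t\|$. Write $\kappa=L/\lambda$. Since $1-\rho\le\eta\lambda$, the coefficient of $\Path$ is at least $G(\kappa-1)$ and that of $P^\theta$ is at least $G\Ct/\lambda$.

Prediction is most useful when the parameter makes large, foreseeable jumps, and frequent jumps make \eqref{eq:RT} linear in $T$. Solving each predicted problem exactly would remove the path length, but would give up the budget of one gradient per round. We ask how small the regret can be within that budget. The answer depends on how closely the parameter returns to values it has taken before, which we measure by a quantity $\Rec_K$ (Definition \ref{def:Rec}). Let $S^\theta=\sum_{t\ge2}\|\theta_t-\hth_t\|^2$, and let $\Delta$ bound the regret of the first round. Our contributions are the following.

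\begin{itemize}
\item We give a deterministic algorithm that evaluates at most one gradient of $f(\cdot,\hth_t)$ in round $t$ and satisfies
\begin{equation}\label{eq:Intro}
\Reg=O\Big(\sqrt{\kappa}\,\Delta+\frac{\Ct^2}{\lambda}\big(\Rec_{\lceil\sqrt\kappa\rceil}+S^\theta\big)\Big).
\end{equation}
Neither $\Path$ nor $G$ appears. Every sequence in a ball of radius $B$ in $\mathbb{R}^m$, $m\ge3$, has $\Rec_{\lceil\sqrt\kappa\rceil}=O(B^2\kappa^{1/m}T^{1-2/m})$.

\item We give a randomized algorithm, again with one gradient per round, whose expected regret is at most $9G^2/\lambda$ plus the smaller of \eqref{eq:Intro} and $O(G\sqrt\kappa(\|x_1-x_1^\ast\|+\Path))$. For $\kappa\ge2$, this is never worse than \eqref{eq:RT}, apart from an absolute factor and that additive constant.

\item We prove lower bounds for randomized algorithms. They show that \eqref{eq:Intro} gives the minimax regret on a ball, up to absolute constants, for all $m\ne2$ and $\kappa\ge17$. For fixed $\kappa\ge17$ and exact predictions, the recurrence term is also optimal within a factor $O(\log T)$ on \emph{every} individual parameter sequence.
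\end{itemize}

Section \ref{sec:Prelim} reviews earlier work and fixes the setting. Sections \ref{sec:Theo} and \ref{sec:SLAT} present the two algorithms, Section \ref{sec:Lower} presents the lower bounds, and Section \ref{sec:Conc} lists open questions. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:Prelim}

\subsection{Regularities for Dynamic Regret}

Most regularities compare each round with the one before it. For smooth, strongly convex losses, gradient descent has regret $O(1+\Path)$ \cite{mokhtari}. Several gradients per round give bounds in terms of the squared path length, when gradients at the minimizers are small, and in terms of the function variation \cite{zhang17,zhao21}. Madden, Becker and Dall'Anese \cite{madden} reduce the factor $\kappa$ in the tracking error to the optimal order $\sqrt\kappa$ by running an accelerated method on a stale objective. Against arbitrary comparators of path length $P$, the optimal rate for strongly convex losses is $\widetilde O(1+T^{1/3}P^{2/3})$ \cite{baby,wang26a,wang26b}. All of these bounds are linear in $T$ if the objective alternates between two functions with different minimizers. Predictions of gradients and functions, without a parametric model, are studied in \cite{jadbabaie,chang,scroccaro}.

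Our regularity compares each round with the whole past.

\begin{definition}\label{def:Rec}
Let $\phi=(\phi_1,\dots,\phi_T)$ be a sequence of parameters, extended by $\phi_s=\phi_1$ for all integers $s\le0$. Let $r_{t,K}(\phi)$ be the $K$-th smallest of the distances $\|\phi_t-\phi_s\|$, $s<t$, counted with multiplicity. The \textbf{recurrence regularity} of order $K$ is
\[
\Rec_K(\phi):=\sum_{t=2}^T r_{t,K}(\phi)^2 .
\]
We write $\Rec_K$ for $\Rec_K(\theta)$, and we set $\hth_1:=\theta_1$ so that $\Rec_K(\hth)$ is also defined.
\end{definition}

Distances to nearest predecessors are classical in nonparametric regression \cite{kulkarni}, and the exponent $1-2/m$ is that of online regression of a Lipschitz function from exact labels \cite{kulkarni,geneson,doronarad}. In our problem a label would be an exact minimizer, which the learner never sees. One can instead treat $\hth_t$ as side information and compete with Lipschitz policies, following Hazan and Megiddo \cite{hazanmegiddo}. This gives sublinear regret, but the minimax exponent of that more general problem is at least $1-1/m$ \cite{chaining}.

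Reusing solutions of nearby problems is also an established idea. Solution path methods approximate the minimizer over all of $\Theta$ offline \cite{ndiaye,dong}. Pan et al.\ \cite{pan} bound the number of precomputed solutions needed for warm starts. Srinivas and Blum \cite{srinivas} choose warm starts online and pay for the time needed to solve each instance. In our setting the stored solutions must be built during play, from single gradients at parameters chosen by the environment.

\subsection{Theoretical Assumptions}

We use the four assumptions of \cite{ravier}. The function $f$ is differentiable in $x$, norms are Euclidean, and each inequality is required for all $x,y\in\X$ and $\theta,\theta'\in\Theta$.

\begin{assumption}\label{as:Lip}
$|f(x,\theta)-f(y,\theta)|\le G\|x-y\|$.
\end{assumption}
\begin{assumption}\label{as:Smooth}
$f(y,\theta)\le f(x,\theta)+\langle\nabla_xf(x,\theta),y-x\rangle+\frac L2\|y-x\|^2$.
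\end{assumption}
\begin{assumption}\label{as:Strong}
$f(y,\theta)\ge f(x,\theta)+\langle\nabla_xf(x,\theta),y-x\rangle+\frac\lambda2\|y-x\|^2$.
\end{assumption}
\begin{assumption}\label{as:Theta}
$\|\nabla_xf(x,\theta)-\nabla_xf(x,\theta')\|\le\Ct\|\theta-\theta'\|$.
\end{assumption}

The learner knows the constants in the assumptions being used. It is given $x_1\in\X$ and a number $\Delta>0$ with $f_1(x_1)-f_1(x_1^\ast)\le\Delta$. Under Assumptions \ref{as:Lip} and \ref{as:Strong}, the choice $\Delta=G^2/(2\lambda)$ is always valid.

A \emph{$k$-query algorithm} accesses $f$ through at most $k$ evaluations of $\nabla_xf(y,\vartheta)$ per round, where $y\in\X$ and $\vartheta$ is any parameter predicted or revealed so far. The algorithm behind \eqref{eq:RT} is a $1$-query algorithm. When an algorithm is randomized, the sequences $\theta$ and $\hth$ do not depend on its random choices. We write $x^\ast(\theta)$ for the minimizer of $f(\cdot,\theta)$ and $\Pi_\X$ for the projection onto $\X$. The letter $c$ denotes positive absolute constants, which may differ between occurrences.

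\section{Theoretical Results for Prediction with Memory}\label{sec:Theo}

We measure the quality of a point in the units of the parameter, by
\[
e(x,\theta):=\frac{1}{\Ct}\sqrt{2\lambda\big(f(x,\theta)-f(x^\ast(\theta),\theta)\big)}.
\]
Algorithm \ref{alg:Library} keeps a library of \emph{records} $(\omega,z,b)$, each certifying that $e(z,\omega)\le b$. New records come from short runs of an accelerated method \cite{nesterov,auslender}. Set
\[
N=\lceil16\sqrt\kappa\rceil,\qquad N_0=\lceil N/k\rceil,\qquad \alpha_i=\frac{i}{2L},\qquad A_i=\frac{i(i+1)}{4L}.
\]
A \emph{run} has a center $\omega\in\Theta$ and a starting point $w_0=z_0\in\X$. Its $i$-th step, taken at a parameter $\vartheta_i\in\Theta$, is
\begin{equation}\label{eq:Run}
y_i=\frac{A_{i-1}w_{i-1}+\alpha_iz_{i-1}}{A_i},\qquad
z_i=\Pi_\X\big(z_{i-1}-\alpha_i\nabla_xf(y_i,\vartheta_i)\big),\qquad
w_i=\frac{A_{i-1}w_{i-1}+\alpha_iz_i}{A_i}.
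\end{equation}
The run finishes after $N$ steps and outputs $w_N$. Its steps may be far apart in time, and many runs may be in progress at once.

\begin{algorithm}[ht]
\caption{Online Predictive Descent with a Library}\label{alg:Library}
\begin{algorithmic}
\State Play $x_1$ and observe $\theta_1$. Start the library with $(\theta_1,x_1,E_1)$, where $E_1=\sqrt{2\lambda\Delta}/\Ct$.
\For{$t=2\to T$}
\State Receive $\hth_t$. Find the record $(\omega,z,b)$ minimizing $b+\|\hth_t-\omega\|$, and call the minimum $E_t$.
\State Set $x_t=z$. The \emph{scale} of the round is $h_t=2^{\lceil\log_2E_t\rceil}$.
\If{an unfinished run has scale $h_t$ and a center $\omega'$ with $\|\hth_t-\omega'\|\le h_t/64$}
\State Call the round \emph{active}. Advance one such run by $k$ steps at $\hth_t$, stopping if it finishes.
\State If it finishes, add $(\omega',w_N,7h_t/16)$ to the library.
\Else
\State Call the round \emph{idle}.
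\If{at least $N_0$ idle rounds $s\le t$ have $h_s=h_t$ and $\|\hth_s-\hth_t\|\le h_t/128$}
\State Open a run with scale $h_t$, center $\hth_t$ and starting point $x_t$.
\EndIf
\EndIf
\State Play $x_t$ and observe $\theta_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:Main}
Suppose that Assumptions \ref{as:Smooth}--\ref{as:Theta} hold, and let $K=\lceil\sqrt\kappa/k\rceil$. Algorithm \ref{alg:Library} evaluates at most $k$ gradients in round $t$, all at the parameter $\hth_t$, and
\begin{equation}\label{eq:Main}
\Reg\le c\Big(K\Delta+\frac{\Ct^2}{\lambda}\big(\Rec_K+S^\theta\big)\Big).
\end{equation}
It also satisfies
\begin{equation}\label{eq:Sharp}
\sqrt{\Reg}\le\sqrt{\frac{\Ct^2}{2\lambda}S^\theta}+c\sqrt{K\Delta+\frac{\Ct^2}{\lambda}\Rec_K(\hth)}.
\end{equation}
\end{theorem}

Two lemmas explain the design. The first shows that a record can be used at a nearby parameter with no loss in the condition number, even when the constraints are active.

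\begin{lemma}\label{lem:Transfer}
For all $x\in\X$ and $\theta,\theta'\in\Theta$,
\[
\|x-x^\ast(\theta)\|\le\frac{\Ct}{\lambda}e(x,\theta)
\qquad\text{and}\qquad
e(x,\theta)\le e(x,\theta')+\|\theta-\theta'\|.
\]
\end{lemma}

The second shows that a run tolerates gradients taken at nearby parameters. Acceleration amplifies gradient errors, but over $O(\sqrt\kappa)$ steps the cost is only a constant factor. The proof adapts the error analysis of Schmidt, Le Roux and Bach \cite{schmidt}.

\begin{lemma}\label{lem:Run}
If a run with center $\omega$ has $\|\vartheta_i-\omega\|\le d$ for every $i$, then
\[
e(w_N,\omega)\le\frac{\lambda}{8\Ct}\|z_0-x^\ast(\omega)\|+18d .
\]
\end{lemma}

Together the lemmas give $e(x_t,\hth_t)\le h_t$, so the main task is to bound $\sum_th_t^2$. This cannot be done round by round, because the close predecessors of a round may have spent their gradients on coarse or unfinished runs. We use an amortized argument. The rule for opening runs lets us charge active rounds to idle ones. An idle round is charged to its own recurrence distance if that distance is large, and otherwise to its many close predecessors. Few idle rounds of one scale fit in a small ball, so the charges of the last kind total only a fraction of $\sum_th_t^2$, up to initial and prediction terms. The argument uses only the triangle inequality on $\Theta$, which is why no dimension appears.

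The first term of \eqref{eq:Sharp} is what Lemma \ref{lem:Transfer} gives for a learner that minimizes every predicted objective exactly, and its constant is optimal by Theorem \ref{thm:Lower}. The second term therefore bounds the cost of the gradient budget. We illustrate its size with two examples.

\begin{example}[Switching regimes]
Suppose that $\theta_t$ takes $J$ values in a set of diameter $D$. Only the first $K$ visits to each value contribute, so $\Rec_K\le JKD^2$ regardless of the number of switches. With exact predictions the regret is bounded independently of $T$.

Predictive gradient descent has no such guarantee. Take $\kappa\ge2$, $\X=[-1,1]^2$, $f((a,b),\theta)=\frac L2a^2+\frac\lambda2(b-\theta)^2$ and $\hth_t=\theta_t=(-1)^t$. For $\eta\le1/L$, its errors $d_t=|b_t-\theta_t|$ satisfy $d_t\ge(2-d_{t-1})/2$. Hence $\max\{d_{t-1},d_t\}\ge2/3$, and its regret is $\Omega(\lambda T)$.
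\end{example}

\begin{example}[Interleaved trends]
Partition the rounds $2,\dots,T$ into any number of subsequences, and regard each as starting from $\theta_1$. Let $Q$ be the sum of the squared parameter increments along all of them. The distance $r_{t,K}$ is at most the sum of the last $K$ increments in the subsequence containing $t$, so Cauchy--Schwarz gives $\Rec_K\le K^2Q$. The algorithm need not know the partition. This covers slowly drifting seasonal patterns of unknown period.
\end{example}

Recurrence is also forced by boundedness alone.

\begin{corollary}\label{cor:Ball}
In the setting of Theorem \ref{thm:Main}, suppose that $T\ge K$ and that $\theta_1,\dots,\theta_T$ lie in a ball of radius $B$ in $\mathbb{R}^m$. Then
\[
\Reg\le c\Big(K\Delta+\frac{\Ct^2}{\lambda}\big(B^2\Gamma_m+S^\theta\big)\Big),\qquad
\Gamma_m=\begin{cases}K,&m=1,\\ K(1+\ln(T/K)),&m=2,\\ K^{2/m}T^{1-2/m},&m\ge3.\end{cases}
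\]
\end{corollary}

\begin{proof}
A set of diameter $h$ contains $\theta_t$ for at most $K$ rounds with $r_{t,K}>h$, since any later round in the set has $K$ predecessors within distance $h$. For $h\le2B$, the ball is covered by at most $(1+4B/h)^m\le(6B/h)^m$ such sets. The $i$-th largest of the $r_{t,K}$ is therefore at most $6B\min\{1,(K/i)^{1/m}\}$. Summing the squares gives $\Rec_K\le108B^2\Gamma_m$, and \eqref{eq:Main} applies.
\end{proof}

\section{SLAT: Simultaneous Lookup and Tracking}\label{sec:SLAT}

The parameter may wander while the minimizer barely moves, and then a path length bound can be better than Theorem \ref{thm:Main}. Algorithm \ref{alg:SLAT} obtains both guarantees by combining two experts. The first is Algorithm \ref{alg:Library}. The second is a version of the long-step method of \cite{madden}, to which the factor $\sqrt\kappa$ in front of $\Path$ is due. The weights follow the Prod rule \cite{prod}, whose second-order term is absorbed by strong convexity as in \cite{metagrad,zhang22}. A random draw assigns each round's gradient to one of these three components.

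\begin{algorithm}[ht]
\caption{Simultaneous Lookup and Tracking}\label{alg:SLAT}
\begin{algorithmic}
\State Play $x_1$ and observe $\theta_1$. Set $p^1=p^2=1/2$ and $\gamma=\lambda/(4G^2)$.
\State Expert 1 is Algorithm \ref{alg:Library} with $k=1$.
\State Expert 2 holds the point $x_1$ and opens a run from it with center $\theta_1$.
\For{$t=2\to T$}
\State Receive $\hth_t$. Let $u_t^1$ be the point chosen by Expert 1 and $u_t^2$ the point held by Expert 2.
\State Play $x_t=p^1u_t^1+p^2u_t^2$, observe $\theta_t$, and draw $\xi_t$ uniformly from $\{1,2,3\}$.
\State Expert 1 completes its round, except that it advances a run only if $\xi_t=1$.
\If{$\xi_t=2$}
\State Expert 2 advances its run by one step, taken at the center of that run.
\State If the run finishes, Expert 2 holds its output and opens a run from it with center $\theta_t$.
\ElsIf{$\xi_t=3$}
\State Multiply $p^a$ by $1+\gamma\langle\nabla_xf(x_t,\theta_t),x_t-u_t^a\rangle$ for $a=1,2$.
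\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:SLAT}
Suppose that Assumptions \ref{as:Lip}--\ref{as:Theta} hold. Algorithm \ref{alg:SLAT} is a $1$-query algorithm, and
\[
\E\,\Reg\le\frac{9G^2}{\lambda}+\min\Big\{170\,G\sqrt\kappa\big(\|x_1-x_1^\ast\|+\Path\big),\;
c\Big(\sqrt\kappa\,\Delta+\frac{\Ct^2}{\lambda}\big(\Rec_{\lceil\sqrt\kappa\rceil}+S^\theta\big)\Big)\Big\}.
\]
\end{theorem}

The bound \eqref{eq:RT} is small only if the minimizers move slowly and the predictions are accurate. For bounded parameters, Theorem \ref{thm:SLAT} gives sublinear regret as soon as either $\Path$ or $S^\theta$ is sublinear.

\section{Lower Bounds}\label{sec:Lower}

We now show that the terms $\Rec_K$ and $S^\theta$ in Theorem \ref{thm:Main} are necessary. As usual for gradient lower bounds, the dimension $n$ of the decision may be large.

\begin{theorem}\label{thm:Lower}
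Fix $\lambda,L,\Ct$ with $\kappa\ge17$. Let $1\le k\le\sqrt{\kappa-1}/4$, $K=\lceil\sqrt\kappa/k\rceil$ and $T\ge K$. Let $n$ be sufficiently large, and consider any randomized $k$-query algorithm. Each of the following holds for some instance that satisfies Assumptions \ref{as:Lip}--\ref{as:Theta}, with a suitable $G$, and has $x_1=x_1^\ast$.
\begin{enumerate}
\item[(i)] For any prescribed sequence $\theta_1,\dots,\theta_T$, with exact predictions,
\[
\E\,\Reg\ge\frac{\Ct^2\,\Rec_1}{128\lambda(1+\ln T)}\ge\frac{c\,\Ct^2\,\Rec_K}{K^3\lambda(1+\ln T)}.
\]
\item[(ii)] If $\Theta$ is a ball of radius $B$ in $\mathbb{R}^m$, then for some exactly predicted sequence,
\[
\E\,\Reg\ge c\,\frac{\Ct^2B^2}{\lambda}K^{2/m}T^{1-2/m}.
\]
\item[(iii)] For the same ball and any $0<S\le(T-1)B^2$, there is a sequence with $S^\theta=S$ and $\Rec_K(\hth)=0$ on which $\E\,\Reg\ge\Ct^2S/(2\lambda)$.
\end{enumerate}
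\end{theorem}

Consider the instances with parameters in a ball of radius $B$, with $\Delta=\Ct^2B^2/\lambda$, and with $S^\theta\le S\le(T-1)B^2$. For $m\ge3$, in the range of Theorem \ref{thm:Lower}, Corollary \ref{cor:Ball} and parts (ii) and (iii) show that the minimax regret of $k$-query algorithms has order
\[
\frac{\Ct^2}{\lambda}\bigg(B^2\Big(\frac{\sqrt\kappa}{k}\Big)^{2/m}T^{1-2/m}+S\bigg),
\]
with constants independent of $m$. Applying (ii) to the first $K$ rounds shows that Corollary \ref{cor:Ball} is also tight for $m=1$. For $m=2$ a logarithmic gap remains. The Appendix further shows that the exponent $1-2/m$ cannot be lowered by allowing queries at arbitrary parameters.

\section{Conclusion}\label{sec:Conc}

For parametric objectives with accurate predictions, a learner with one gradient per round need not pay for the movement of the minimizer. It suffices to pay for the distance from each parameter to about $\sqrt\kappa$ earlier ones. This gives the minimax regret on Euclidean balls of every dimension other than two, and it can be combined with a path length guarantee at no extra gradient cost.

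The improvement has costs. Unlike predictive gradient descent, our algorithms need $\lambda$ and $\Ct$, and they store and search up to $O(T)$ points. The absolute constants are large and we have not optimized them. We leave open the exact rate for $m=2$, the optimal dependence on $\kappa$ for an individual sequence, and whether Theorem \ref{thm:SLAT} can be achieved deterministically.

\appendix

\subsection{Proofs of Lemmas \ref{lem:Transfer} and \ref{lem:Run}}

\begin{proof}[Proof of Lemma \ref{lem:Transfer}]
Assumption \ref{as:Strong} and first-order optimality give
\[
f(x,\theta)-f(x^\ast(\theta),\theta)\ge\frac\lambda2\|x-x^\ast(\theta)\|^2,
\]
which is the first claim. For the second, put $u=x^\ast(\theta)$, $v=x^\ast(\theta')$, $a=\Ct e(x,\theta')/\lambda$, $b=\|u-v\|$ and $\varepsilon=\Ct\|\theta-\theta'\|$. Then $\|x-u\|\le a+b$. By Assumption \ref{as:Theta}, the function $f(\cdot,\theta)-f(\cdot,\theta')$ is $\varepsilon$-Lipschitz on $\X$. Hence
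\begin{align*}
f(x,\theta)-f(u,\theta)&\le f(x,\theta')-f(u,\theta')+\varepsilon(a+b)\\
&\le\frac\lambda2a^2-\frac\lambda2b^2+\varepsilon(a+b)\le\frac\lambda2\Big(a+\frac\varepsilon\lambda\Big)^2 .
\end{align*}
Multiply by $2\lambda/\Ct^2$ and take square roots.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Run}]
Write $g=f(\cdot,\omega)$, $u=x^\ast(\omega)$, $g_i=\nabla_xf(y_i,\vartheta_i)$ and $\delta=\Ct d$. Since $A_i=A_{i-1}+\alpha_i$, all points in \eqref{eq:Run} lie in $\X$, so $\|g_i-\nabla g(y_i)\|\le\delta$. Also $w_i-y_i=\alpha_i(z_i-z_{i-1})/A_i$ and $L\alpha_i^2\le A_i$. Smoothness and then convexity give
\begin{align*}
A_ig(w_i)&\le A_i\big(g(y_i)+\langle\nabla g(y_i),w_i-y_i\rangle\big)+\tfrac12\|z_i-z_{i-1}\|^2\\
&\le A_{i-1}g(w_{i-1})+\alpha_ig(u)+\alpha_i\langle\nabla g(y_i),z_i-u\rangle+\tfrac12\|z_i-z_{i-1}\|^2 .
\end{align*}
The optimality condition of the projection gives
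\[
2\alpha_i\langle g_i,z_i-u\rangle\le\|z_{i-1}-u\|^2-\|z_i-u\|^2-\|z_i-z_{i-1}\|^2 .
\]
Thus $\Phi_i:=2A_i(g(w_i)-g(u))+\|z_i-u\|^2$ satisfies $\Phi_i\le\Phi_{i-1}+2\alpha_i\delta\sqrt{\Phi_i}$, which implies $\sqrt{\Phi_i}\le\sqrt{\Phi_{i-1}}+2\alpha_i\delta$. Summing over $i$,
\[
\sqrt{2A_N(g(w_N)-g(u))}\le\|z_0-u\|+2A_N\delta .
\]
With $a=\sqrt{\lambda A_N}$, this reads $e(w_N,\omega)\le\lambda\|z_0-u\|/(a\Ct)+2ad$. Finally, $a=\sqrt{N(N+1)/(4\kappa)}$ lies in $[8,9]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Main}}

We first compare recurrence regularities of different orders.

\begin{lemma}\label{lem:Order}
For every sequence $\phi$ and all positive integers $q,K$, we have $\Rec_{qK}(\phi)\le48q^3\Rec_K(\phi)$.
\end{lemma}

\begin{proof}
Let $U_M(h)=\{t\in\{2,\dots,T\}:r_{t,M}(\phi)>h\}$. Fix $h>0$, put $\delta=h/(4q)$, and take $t\in U_{qK}(h)\setminus U_K(\delta)$. Consider the sets
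\[
B_i=\{s<t:\|\phi_s-\phi_t\|\le i\delta\},\qquad 1\le i\le2q .
\]
We have $|B_1|\ge K$ and $|B_{2q}|<qK$. In particular these sets contain no index $s\le1$, since otherwise they would be infinite. By averaging, some $i<2q$ has $|B_{i+1}\setminus B_i|\le K/2$.

Assign to $t$ the $\lceil K/2\rceil$ earliest indices of $B_i$. If $s$ is one of them, every predecessor of $s$ within distance $\delta$ of $\phi_s$ belongs to $B_{i+1}$. There are at most $\lceil K/2\rceil-1+K/2<K$ such predecessors, so $s\in U_K(\delta)$.

The rounds $t$ to which a given $s$ is assigned have $\|\phi_t-\phi_s\|\le h/2$. Their parameters are thus pairwise within distance $h$, and since they belong to $U_{qK}(h)$, there are at most $qK$ of them. Double counting gives
\[
|U_{qK}(h)|\le(1+2q)\,|U_K(h/(4q))| .
\]
Now use $\Rec_M(\phi)=\int_0^\infty2h\,|U_M(h)|\,dh$ and $(1+2q)(4q)^2\le48q^3$.
\end{proof}

\emph{Step 1: the records are valid.} We show by induction that every record $(\omega,z,b)$ has $e(z,\omega)\le b$. This holds for the first record by the choice of $\Delta$. If it holds for the library at the start of round $t$, Lemma \ref{lem:Transfer} gives
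\begin{equation}\label{eq:Cert}
e(x_t,\hth_t)\le E_t\le h_t .
\end{equation}
A run of scale $h$ and center $\omega$ therefore starts within distance $\Ct h/\lambda$ of $x^\ast(\omega)$. By Lemma \ref{lem:Run} with $d=h/64$, its output has $e(w_N,\omega)\le h/8+18h/64\le7h/16$, as required.

Put $\hth_s=\theta_1$ and $E_s=E_1$ for $s\le0$. Records are never removed, so
\begin{equation}\label{eq:Mono}
E_t\le E_s+\|\hth_t-\hth_s\|\qquad\text{for all }s<t.
\end{equation}

\emph{Step 2: runs and idle rounds.} The following facts hold for each scale $h$.

\begin{enumerate}
\item[(a)] \emph{After a run of scale $h$ and center $\omega$ is opened, no later round $t$ with $h_t=h$ and $\|\hth_t-\omega\|\le h/64$ is idle.} If the run had finished, we would have $E_t\le7h/16+h/64<h/2$, contradicting $h_t=h$. So it is unfinished and the round is active.

\item[(b)] \emph{A set of diameter at most $h/128$ contains $\hth_t$ for at most $N_0$ idle rounds of scale $h$.} The $N_0$-th such round opens a run, and (a) excludes any later one.

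\item[(c)] \emph{The number of rounds that advance a run of scale $h$ is at most the number of idle rounds of scale $h$.} Runs are opened in idle rounds, so by (a) their centers are more than $h/64$ apart. The closed balls of radius $h/128$ about the centers are disjoint, and each contains the predictions of at least $N_0$ idle rounds of scale $h$. Each run is advanced in at most $N_0$ rounds.
\end{enumerate}

Let $H=\sum_{t=2}^Th_t^2$, and let $I$ be the same sum over the idle rounds. By (c),
\begin{equation}\label{eq:HI}
H\le2I .
\end{equation}

\emph{Step 3: charging the idle rounds.} Let $\phi$ be either $\theta$ or $\hth$. Put $\varepsilon_t=\|\phi_t-\hth_t\|$, which is zero for $t\le1$, and $S_\phi=\sum_t\varepsilon_t^2$. Let $M=96N_0$ and $r_t=r_{t,M}(\phi)$.

Call an idle round $t$ \emph{covered} if $r_t+\varepsilon_t\le h_t/256$. The idle rounds that are not covered contribute at most $2^{17}(\Rec_M(\phi)+S_\phi)$ to $I$.

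For each covered round $t$, choose $M$ distinct indices $s$ with $2-M\le s<t$ and $\|\phi_s-\phi_t\|\le r_t$, and charge $h_t^2/M$ to each. If $t$ charges $s$, then $\|\hth_t-\phi_s\|\le h_t/256$. By (b), at most $N_0$ rounds of any one scale charge a given $s$. Moreover, \eqref{eq:Mono} gives
\[
\frac{h_t}{2}<E_t\le E_s+\varepsilon_s+\frac{h_t}{256},
\qquad\text{so}\qquad h_t<\frac{256}{127}(E_s+\varepsilon_s).
\]
Scales are powers of two, so the total charge to $s$ is at most
\[
\frac{N_0}{M}\cdot\frac43\Big(\frac{256}{127}\Big)^2(E_s+\varepsilon_s)^2\le\frac{12N_0}{M}(E_s^2+\varepsilon_s^2)=\frac18(E_s^2+\varepsilon_s^2).
\]
We sum over $s$, using $E_s\le h_s$ for $s\ge2$ and $E_s=E_1$ for the $M$ indices with $2-M\le s\le1$. This gives
\begin{equation}\label{eq:Idle}
I\le2^{17}\big(\Rec_M(\phi)+S_\phi\big)+\frac18\big(H+ME_1^2+S_\phi\big).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:HI} we have $H\le4I$, and we use only this weaker form. Substituting \eqref{eq:Idle} and moving $H/2$ to the left gives
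\[
H\le2^{20}\big(\Rec_M(\phi)+S_\phi\big)+ME_1^2+S_\phi .
\]
Since $N_0\le16K$, we have $M\le1536K$. The regularity is nondecreasing in its order, so Lemma \ref{lem:Order} yields
\begin{equation}\label{eq:H}
H\le c\big(KE_1^2+\Rec_K(\phi)+S_\phi\big).
\end{equation}
By \eqref{eq:Cert} and Lemma \ref{lem:Transfer}, $e(x_t,\theta_t)\le h_t+\|\theta_t-\hth_t\|$ for $t\ge2$. The triangle inequality in $\mathbb{R}^T$ now gives
\begin{equation}\label{eq:Mink}
\frac{\sqrt{2\lambda\,\Reg}}{\Ct}=\Big(\sum_{t=1}^Te(x_t,\theta_t)^2\Big)^{1/2}\le\sqrt{S^\theta}+\sqrt{E_1^2+H}.
\end{equation}
Recall that $E_1^2=2\lambda\Delta/\Ct^2$. Taking $\phi=\theta$ in \eqref{eq:H} proves \eqref{eq:Main}. Taking $\phi=\hth$, for which $S_\phi=0$, proves \eqref{eq:Sharp}. \qed

\subsection{Proof of Theorem \ref{thm:SLAT}}

Each value of $\xi_t$ leads to at most one gradient evaluation. Put $u_1^1=u_1^2=x_1$. We compare the algorithm with each expert and then bound the regret of each expert.

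\emph{The weights.} Assumption \ref{as:Lip} bounds directional derivatives, so $|\langle\nabla f_t(x),x-y\rangle|\le G\|x-y\|$ on $\X$. Together with Assumption \ref{as:Strong}, this gives $\lambda\|x-y\|^2\le2G\|x-y\|$, so $\X$ has diameter at most $2G/\lambda$. Hence $v_t^a:=\langle\nabla f_t(x_t),x_t-u_t^a\rangle$ satisfies $|\gamma v_t^a|\le1/2$. Since $\sum_ap^av_t^a=0$, the weights remain a probability vector. Using $p^a\le1$ and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
\[
\sum_{t:\,\xi_t=3}\big(v_t^a-\gamma(v_t^a)^2\big)\le\frac{\ln2}{\gamma}.
\]
Strong convexity gives $f_t(x_t)-f_t(u_t^a)\le v_t^a-\frac\lambda2\|x_t-u_t^a\|^2\le v_t^a-\gamma(v_t^a)^2$. The points $x_t$ and $u_t^a$ are independent of $\xi_t$. Therefore, for $a=1,2$,
\begin{equation}\label{eq:Meta}
\E\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t^a)\big)\le\frac{3\ln2}{\gamma}\le\frac{9G^2}{\lambda}.
\end{equation}

\emph{Expert 1.} In the proof of Theorem \ref{thm:Main}, only \eqref{eq:HI} uses the fact that every active round advances a run. Thus (c), \eqref{eq:Idle} and \eqref{eq:Mink} hold for Expert 1 on every outcome. The scale of round $t$, and whether it is active, are determined before $\xi_t$ is drawn. By (c),
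\[
\E\sum_{t\text{ active}}h_t^2=3\,\E\sum_{t\text{ active},\ \xi_t=1}h_t^2\le3\,\E I .
\]
So $\E H\le4\,\E I$. These expectations are finite because there are finitely many outcomes. Step 4 now bounds $\E H$ as in \eqref{eq:H}. Squaring \eqref{eq:Mink} shows that the expected regret of Expert 1 satisfies \eqref{eq:Main} with $K=\lceil\sqrt\kappa\rceil$.

\emph{Expert 2.} Continue the process past $T$ with $\theta_t=\theta_T$. Let $\tau_0=1$, and let $\tau_i$ be the round in which the $i$-th run of Expert 2 finishes. Phase $i$ consists of the rounds $\tau_i<t\le\tau_{i+1}$. Let $n_i$ be its length and $\bar u_i$ the point proposed during it, and put
\[
D_i=\|\bar u_i-x^\ast_{\tau_i}\|,\qquad P_i=\sum_{\tau_i<t\le\tau_{i+1}}\|x_t^\ast-x_{t-1}^\ast\| .
\]
The run in phase $i$ starts from $\bar u_i$ and has center $\theta_{\tau_i}$. Lemma \ref{lem:Run} with $d=0$ and Lemma \ref{lem:Transfer} give $D_{i+1}\le D_i/8+P_i$. Hence $\sum_iD_i\le\frac87(D_0+\Path)$. Also
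\[
\sum_{t=1}^T\|u_t^2-x_t^\ast\|\le D_0+\sum_in_i(D_i+P_i).
\]
The length $n_i$ is independent of $D_i$ and has mean $3N$. Next, fix a round $t$ and extend the independent draws $\xi_s$ to all integers $s$. The length of the phase containing $t$ is at most the waiting time for $N$ draws equal to $2$ going forward from $t$, plus the same waiting time going backward from $t-1$. Its mean is therefore at most $6N$, and so $\E\sum_in_iP_i\le6N\Path$. Altogether,
\[
\E\sum_{t=1}^T\|u_t^2-x_t^\ast\|\le D_0+\frac{24N}{7}(D_0+\Path)+6N\Path\le10N(D_0+\Path).
\]
Since $N\le17\sqrt\kappa$, Assumption \ref{as:Lip} bounds the expected regret of Expert 2 by $170G\sqrt\kappa(\|x_1-x_1^\ast\|+\Path)$. Combining the two expert bounds with \eqref{eq:Meta} proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:Lower}}

Let $\ell=\lfloor\sqrt{\kappa-1}/4\rfloor$, so that $1\le k\le\ell$. We attach a separate hard problem to each of several parameter values. Each is a chain in the style of Nesterov \cite{nesterov}, with flat regions that hide undiscovered directions as in Woodworth and Srebro \cite{woodworth}. We rescale the first link so that a linear term of norm $\varepsilon$ creates a gap of order $\varepsilon^2/\lambda$.

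\begin{lemma}\label{lem:Hard}
Let $\omega_1,\dots,\omega_J\in\Theta$ be pairwise at distance at least $h>0$, and let $q$ be a positive integer. For all sufficiently large $n$, depending only on $J$, $q$ and $\ell$, there are a ball $\X$ and a random $f$ satisfying Assumptions \ref{as:Lip}--\ref{as:Theta} with the following properties.

First, $0$ minimizes $f(\cdot,\theta)$ whenever $\|\theta-\omega_j\|\ge h/2$ for all $j$.

Second, let a randomized algorithm submit at most $q$ points of $\X$, as plays or as queries at arbitrary parameters. Say that $j$ is \emph{triggered} by the first query whose parameter is at distance less than $h/2$ from $\omega_j$. With probability at least $1/2$, the following holds for all $j$: every play $x$ made when at most $\ell$ queries have occurred from the triggering of $j$ onward satisfies
\[
f(x,\omega_j)-\min_{y\in\X}f(y,\omega_j)\ge\frac{\Ct^2h^2}{64\lambda}.
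\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\Ct h/2$ and $\tau=\varepsilon/(32\lambda\ell^{3/2})$, and let $\X$ be the ball of radius $\varepsilon/\lambda$ about $0$. For $u=(u_0,\dots,u_\ell)$, define the links $d_1=u_0/\sqrt\ell-u_1$ and $d_i=u_{i-1}-u_i$ for $2\le i\le\ell$, and set
\[
F(u)=\frac{L-\lambda}{8}\sum_{i=1}^{\ell}(|d_i|-\tau)_+^2 .
\]
Since $\sum_id_i^2\le4\|u\|^2$, the function $F$ is convex and $(L-\lambda)$-smooth. Let $v_{j,i}$, for $1\le j\le J$ and $0\le i\le\ell$, be a uniformly random orthonormal family in $\mathbb{R}^n$. Let $V_j$ have columns $v_{j,0},\dots,v_{j,\ell}$. With $\chi_j(\theta)=(h/2-\|\theta-\omega_j\|)_+$, define
\[
f(x,\theta)=\frac\lambda2\|x\|^2+\sum_{j=1}^J\Big(F(V_j^{\top}x)-\Ct\chi_j(\theta)\langle v_{j,0},x\rangle\Big).
\]

\emph{The assumptions.} Assumptions \ref{as:Smooth} and \ref{as:Strong} hold because the blocks are orthogonal, and Assumption \ref{as:Lip} holds with $G=(\kappa+1)\varepsilon$. At most one $\chi_j$ is positive at any parameter, and each is $1$-Lipschitz. If $\chi_i(\theta)>0$ and $\chi_j(\theta')>0$ with $i\ne j$, then
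\[
\chi_i(\theta)+\chi_j(\theta')=h-\|\theta-\omega_i\|-\|\theta'-\omega_j\|\le\|\theta-\theta'\| .
\]
This proves Assumption \ref{as:Theta}. The first property follows from $F\ge0=F(0)$.

\emph{Hidden directions.} Fix the random seed of the algorithm and run it against a simulated oracle. At each query, the oracle reveals the next unrevealed vector, if any, of every triggered block, including a block triggered by this query. It then answers using only those terms of $f$ that involve no unrevealed vector.

Each submitted point, and the choice of vectors to reveal next, is a function of the vectors revealed earlier. Conditionally on those, each unrevealed vector $v$ is uniform on a unit sphere in a subspace of dimension at least $n-J(\ell+1)$. A submitted point $y$ therefore has
\[
\E\langle v,y\rangle^2\le\frac{(\varepsilon/\lambda)^2}{n-J(\ell+1)}.
\]
Apply Markov's inequality and a union bound over at most $qJ(\ell+1)$ pairs. For large $n$, with probability at least $1/2$, every submitted $y$ has $|\langle v,y\rangle|\le\tau/2$ for all $v$ unrevealed at the time of submission.

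On this event every omitted link has $|d_i|\le\tau$, so its term has zero gradient. Every omitted linear term has $\chi_j=0$. By induction, the simulated and true interactions coincide. After at most $\ell$ queries from the triggering of $j$, the vector $v_{j,\ell}$ is still unrevealed. Hence a play $x$ made at that time has $|u_\ell|\le\tau/2$, where $u=V_j^\top x$.

\emph{The gap.} The links sum to $u_0/\sqrt\ell-u_\ell$, so $\sum_i(|d_i|-\tau)_+\ge|u_0|/\sqrt\ell-2\ell\tau$. Put $s=(|u_0|-\varepsilon/(16\lambda))_+$. Cauchy--Schwarz and $16\ell^2\le\kappa-1$ give $F(u)\ge(L-\lambda)s^2/(8\ell^2)\ge2\lambda s^2$. Consequently
\[
f(x,\omega_j)\ge2\lambda s^2-\varepsilon s-\frac{\varepsilon^2}{16\lambda}\ge-\frac{3\varepsilon^2}{16\lambda}.
\]
On the other hand, the point $\frac{\varepsilon}{2\lambda}\big(v_{j,0}+\ell^{-1/2}\sum_{i=1}^\ell v_{j,i}\big)$ lies in $\X$, has all links equal to zero, and has value $-\varepsilon^2/(4\lambda)$. The gap is at least $\varepsilon^2/(16\lambda)=\Ct^2h^2/(64\lambda)$.
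\end{proof}

Now fix an exactly predicted sequence and $h>0$, and let $K'=\lfloor\ell/k\rfloor$. Call a round $s\ge2$ \emph{new} if $r_{s,1}\ge h$. Call a round $t$ \emph{hard} if $\theta_t=\theta_s$ for some new round $s$ with $s\le t<s+K'$. The parameters of the new rounds are pairwise at distance at least $h$, so we may apply Lemma \ref{lem:Hard} to them with $q=(k+1)T$. They are also at distance at least $h$ from $\theta_1$, so $x_1=0$ is optimal in the first round.

A $k$-query algorithm cannot trigger the block of a new round $s$ before round $s$, and it makes at most $kK'\le\ell$ queries in rounds $s,\dots,s+K'-1$. Every round has nonnegative regret. Averaging over $f$, we find a fixed $f$ with
\begin{equation}\label{eq:Count}
\E\,\Reg\ge\frac{\Ct^2h^2}{128\lambda}\cdot\#\{\text{hard rounds}\}.
\end{equation}

\emph{Part (i).} We may assume $\Rec_1>0$. Let $r_{(1)}\ge r_{(2)}\ge\cdots$ be the sorted values of $r_{t,1}$, and let $i$ maximize $i\,r_{(i)}^2$. Then $\Rec_1\le(1+\ln T)\,i\,r_{(i)}^2$. For $h=r_{(i)}$ there are at least $i$ new rounds, and each is hard. The first inequality follows from \eqref{eq:Count}. The second follows from Lemma \ref{lem:Order}, which gives $\Rec_K\le48K^3\Rec_1$.

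\emph{Part (ii).} Let $J=\lceil(T-1)/K'\rceil$ and $h=B(J+1)^{-1/m}$. By a volume comparison, the ball contains $J+1$ points that are pairwise at distance at least $h$. Use one as $\theta_1$, and hold each of the others for $K'$ consecutive rounds, stopping at $T$. All $T-1$ rounds after the first are hard. Since $T\ge K\ge K'$, we have $J+1\le3T/K'$. Also $K'\ge\ell/(2k)\ge\sqrt\kappa/(18k)\ge K/36$. Substituting into \eqref{eq:Count} proves the claim.

\emph{Part (iii).} Center the ball at $0$ and put $\sigma=\sqrt{S/(T-1)}$. Let $\theta_1=0$ and $\hth_t=0$ for all $t$. For $t\ge2$, let $\theta_t=(\pm\sigma,0,\dots,0)$ with independent fair signs. On the ball $\X$ of radius $\Ct\sigma/\lambda$ about $0$, take $f(x,\theta)=\frac\lambda2\|x\|^2-\Ct\theta^{(1)}x^{(1)}$, where the superscript denotes the first coordinate. For $t\ge2$, the play $x_t$ is independent of $\theta_t$, so $\E f_t(x_t)\ge0$, while $f_t(x_t^\ast)=-\Ct^2\sigma^2/(2\lambda)$. Some choice of signs therefore gives $\E\,\Reg\ge\Ct^2S/(2\lambda)$. \qed

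\emph{Queries at arbitrary parameters.} Suppose the algorithm may query any parameter in the ball. Choose $4kT+1$ points that are pairwise at distance at least $h=B(4kT+1)^{-1/m}$. Use one as $\theta_1$ and the others as the $\omega_j$ in Lemma \ref{lem:Hard}. For $t\ge2$, draw $\theta_t=\hth_t$ independently and uniformly from the $\omega_j$. Each query triggers at most one block, so the block of $\theta_t$ is untriggered at the start of round $t$ with probability at least $3/4$. This event and the event of the lemma hold together with probability at least $1/4$. Hence some instance has
\[
\E\,\Reg\ge\frac{(T-1)\Ct^2h^2}{256\lambda}\ge c\,\frac{\Ct^2B^2}{\lambda}\,k^{-2/m}\,T^{1-2/m}.
\]

\end{document}
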